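# A converse to Hopfield's convergence theorem

Claude

*Autonomous unpublished manuscript*

**Energy functions force near-symmetry and limit storage to $1.6318\ldots n$ random memories**

## Abstract

A threshold network with symmetric weights has an energy function. We prove a converse for large dense networks. Suppose that some function of the state, of any form, decreases at every asynchronous change. Then the weights lie within $o(n^2)$, in entrywise $\ell_1$ distance, of a feedforward cascade of modules that are symmetric after their rows are rescaled. An energy at a single bias vector suffices, provided that the biases are not overwhelming and few neurons have nearly equal input weights.

As an application, we determine how much memory an energy landscape costs. Above the explicit load $\alpha_*=1.6318\ldots$, no threshold network with an energy function stores random binary patterns, even with a small fraction of wrong bits. Below $\alpha_*$, a symmetric network stores them with a vanishing fraction of wrong bits. Unrestricted networks have capacity two.

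## Contents

- Results, model, and reading guide (Section 1)
- **Part I.** From asymmetry to a closed loop (Sections 2–6)
- **Part II.** Random memories and the explicit threshold (Sections 7–11)
- **Part III.** Scope and earlier work (Sections 12–13)

## 1 Results, model, and reading guide

Symmetric weights give Hopfield's network [2] an energy function, and with it convergence under every order of updating. The manuscript [1] shows that symmetry lowers the storage capacity from Cover's value two [3] to at most $2-10^{-29}$, and it sets the bound $1.9$ as a target.

Is that loss the price of having an energy landscape, or only the price of Hopfield's quadratic formula? An energy could be any function on the $2^n$ states. We show that this freedom gains almost nothing in a large, dense, nondegenerate network:

$$\boxed{\text{an energy exists}\ \Longrightarrow\ \text{the weights are nearly a cascade of symmetric modules.}}$$

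It follows that every threshold network with an energy, symmetric or not, obeys

$$\boxed{\text{capacity}\ \le\ \alpha_*=1.6318\ldots}$$

**Proof status.** Both theorems below are proved in full. Besides textbook probability and convexity, we use one discrepancy bound and three standard facts about random sign matrices. They are stated in Sections 5 and 7. The capacity upper bound covers error-free storage. The matching construction allows a vanishing fraction of wrong bits; an error-free construction is not claimed.

### 1.1 Networks, energies, and cascades

A *network* is a pair $(W,h)$ with $W\in\mathbb R^{n\times n}$, $W_{ii}=0$, and $h\in\mathbb R^n$. The field at neuron $i$ in the state $x\in\{-1,1\}^n$ is

$$u_i(x)=\sum_jW_{ij}x_j+h_i .$$

A *move* reverses one coordinate for which $x_iu_i(x)<0$. An *energy* is any real function of the state that strictly decreases at every move. A *loop* is a nonempty sequence of moves that returns to its starting state.

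An energy exists exactly when there is no loop. Indeed, in the absence of loops, the length of the longest sequence of moves from $x$ is an energy.

Multiplying a row $W_i$ and its bias by a positive number changes no move. We may therefore take $W$ to be *normalized*:

$$\sum_jW_{ij}^2\le n\quad\text{for every }i .$$

A zero-diagonal matrix $C$ is a *cascade* if there are an ordered partition $B_1,B_2,\ldots$ of its indices and numbers $t_i>0$ such that

$$C_{ij}=0\quad(i\in B_a,\ j\in B_b,\ a<b),\qquad t_iC_{ij}=t_jC_{ji}\quad(i,j\in B_a).$$

A cascade has an energy for every bias. Suppose it had a loop, and let $B$ be the first module in which a neuron moves. Each $i\in B$ receives a constant input $\tilde h_i$ from its bias and the other modules. Hopfield's function

$$-\tfrac12\sum_{i,j\in B}t_iC_{ij}x_ix_j-\sum_{i\in B}t_i\tilde h_ix_i$$

then decreases at each move in $B$ and is unchanged by the others. This is impossible along a loop.

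### 1.2 The two theorems

Put

$$d(w,w')=\frac1n\sum_j\min\{|w_j-w'_j|,1\}.$$

This is a translation-invariant metric on $\mathbb R^n$. Neurons $i,i'$ are *$\delta$-twins* if $d(W_i,W_{i'})<\delta$.

**Theorem 1.1** (Converse to Hopfield's theorem). *For all $\epsilon,\delta\in(0,1]$ there are $\omega>0$, $n_0$ and $\ell$ with the following property. Let $n\ge n_0$, let $W$ be normalized, and suppose that*

$$\sum_{i,j}|W_{ij}-C_{ij}|>\epsilon n^2\quad\text{for every cascade }C. \tag{1}$$

*(a) For some $h$, the network $(W,h)$ has a loop of length at most $\ell$.*

*(b) If at most $\omega n^2$ ordered pairs are $\delta$-twins, then $(W,h)$ has such a loop for every $h$ with $\|h\|_\infty\le\omega n$.*

Now let $S=(s_i^\mu)$ be an $n\times m$ matrix of independent uniform signs, with $m=\lfloor\alpha n\rfloor$. Its columns $s^\mu$ are the memories. Let $\operatorname{err}(W,h)$ be the fraction of pairs $(i,\mu)$ for which $s_i^\mu u_i(s^\mu)\le0$. Strict storage, as in [1], is the condition $\operatorname{err}=0$.

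Write $\phi,\Phi$ for the standard normal density and distribution function. Define $b_*>0$ and $\alpha_*$ by

$$\phi(b_*)=b_*\Phi(b_*),\qquad \alpha_*=\frac1{2\Phi(-b_*)} .$$

The function $b\Phi(b)-\phi(b)$ increases on $[0,\infty)$ and changes sign between $0.50$ and $0.51$. Numerically, $b_*=0.50605\ldots$ and $\alpha_*=1.6318\ldots$.

**Theorem 1.2** (Capacity with an arbitrary energy).

*(a) If $\alpha>\alpha_*$, there are $\epsilon>0$ and $\ell$ such that, with probability tending to one, every network with $\operatorname{err}\le\epsilon$ has a loop of length at most $\ell$. In particular, no such network has an energy.*

*(b) If $\alpha<\alpha_*$ and $\epsilon>0$, then with probability tending to one some symmetric network with zero bias has $\operatorname{err}\le\epsilon$.*

Part (a) places no restriction on the off-diagonal weights or the biases. Its symmetric special case gives $\alpha_-\le\alpha_*<1.9$ in the notation of [1].

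### 1.3 How the proof works

The argument of [1] measures asymmetry by the differences $t_iW_{ij}-t_jW_{ji}$, minimized over row scales $t$. We give this quantity a dynamical meaning.

If $W$ is far from every cascade, duality produces an antisymmetric matrix that correlates positively with each row in a large set. This is not yet a loop, because closed walks in the cube realize only special antisymmetric patterns.

Sampling reduces the obstruction to a bounded matrix, where a pattern of rank two suffices. Such a pattern describes the crossings of families of parallel lines in the plane. We assign one neuron to each line and walk around a convex polygon. With about $r$ lines per family, the walk is a loop whenever each neuron's outside input lies in an interval of length proportional to $r$. The remaining neurons can supply those inputs to within $O(\sqrt{r\log r})$.

For random memories above $\alpha_*$, one antisymmetric matrix serves for all storing networks at once. It comes from an approximate solution of the dual equations of [1].

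**Notation and order of reading.** Part I is deterministic. Part II uses it only through Proposition 6.1. We write $x_\pm=\max\{\pm x,0\}$, use $\circ$ for the entrywise product, and abbreviate "with probability tending to one" to whp.

# Part I. From asymmetry to a closed loop

## 2 The dual of being a cascade

A *$\gamma$-circulation* for $W$ consists of a nonempty set $I\subseteq[n]$ and an antisymmetric matrix $X\in[-1,1]^{I\times I}$ such that

$$|X_{ij}W_{ij}|\le1\quad(i,j\in I),\qquad \sum_{j\in I}X_{ij}W_{ij}\ge\gamma n\quad(i\in I).$$

These conditions imply $|I|\ge\gamma n$.

**Lemma 2.1** (Cascade or circulation). *For every $\epsilon>0$ there is $\gamma>0$ such that each normalized $W$ satisfying (1) has a $\gamma$-circulation.*

*Proof.* Choose $A\ge1$ and an integer $L\ge2$ with $\sqrt2/A+3A/L\le\epsilon$. Put $\gamma=L^{-L-1}$. Assuming that there is no $\gamma$-circulation, we construct a cascade that violates (1).

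*Truncation.* Set both $W_{ij}$ and $W_{ji}$ to zero whenever either exceeds $A$ in absolute value. At most $2n^2/A^2$ entries change. By Cauchy–Schwarz, the $\ell_1$ cost is at most $\sqrt2n^2/A$. Write the resulting matrix as $AB$, with $|B_{ij}|\le1$.

Fix a nonempty $I$. No antisymmetric $X\in[-1,1]^{I\times I}$ has $\sum_jX_{ij}B_{ij}\ge\gamma n$ for all $i\in I$. Otherwise $X/A$, set to zero on the truncated pairs, would be a $\gamma$-circulation. The minimax theorem therefore gives a probability vector $t$ on $I$ with

$$\sum_{\{i,j\}\subseteq I}|t_iB_{ij}-t_jB_{ji}|<\gamma n .$$

*Choosing one module.* Put

$$e_{ij}=\frac{|t_iB_{ij}-t_jB_{ji}|}{\max\{t_i,t_j\}},\qquad I_\theta=\{i\in I:t_i>\theta\},$$

with $0/0=0$. Let $e(\theta)$ be the sum of $e_{ij}$ over the unordered pairs in $I$ that meet $I_\theta$. Then

$$\int_0^\infty e(\theta L^{-L})\,d\theta<L^L\gamma n=\frac nL\int_0^\infty|I_\theta|\,d\theta .$$

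So some $\theta>0$ satisfies $e(\theta L^{-L})<n|I_\theta|/L$. In particular $I_\theta$ is nonempty.

One of the intervals $(\theta L^{-l-1},\theta L^{-l}]$, $0\le l<L$, contains $t_j$ for at most $n/L$ indices $j$. Call these indices *borderline*. For this $l$, put $D=I_{\theta L^{-l}}\supseteq I_\theta$.

Make two changes to $B$.

1. For each pair in $D$, named so that $t_i\ge t_j$, replace $B_{ij}$ by $t_jB_{ji}/t_i$. This costs $e_{ij}$.
2. For $i\in D$ and $j\in I\setminus D$, replace $B_{ij}$ by zero. This costs at most $1$ if $j$ is borderline. Otherwise $t_j<t_i/L$, and the cost is at most $e_{ij}+1/L$.

The total cost is at most $e(\theta L^{-L})+2n|D|/L\le3n|D|/L$. The set $D$ is now a module that receives no input from $I\setminus D$.

*Iteration.* Start with $I=[n]$ and repeat on $I\setminus D$, whose internal entries are unchanged. This turns $B$ into a cascade at total cost at most $3n^2/L$. Multiplying by $A$ and adding the truncation cost contradicts (1). □

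## 3 A planar certificate for every finite obstruction

**Lemma 3.1** (Rank two suffices). *Let $c$ be a zero-diagonal $q\times q$ matrix that is not a cascade. There are a nonempty $Q\subseteq[q]$ and vectors $v_a\in\mathbb R^2$ such that*

$$\beta_a:=\sum_{b\in Q}c_{ab}\det(v_a,v_b)>0\quad\text{for every }a\in Q .$$

*Proof.* If $c_{ab}c_{ba}<0$ for some pair, take $Q=\{a,b\}$ and give $\det(v_a,v_b)$ the sign of $c_{ab}$. From now on assume $c_{ab}c_{ba}\ge0$ for all pairs.

Draw an arc $a\to b$ when $c_{ab}\ne0$. Call a directed cycle *balanced* if the product of the entries along it equals the product of the transposed entries.

Suppose every directed cycle is balanced. Inside a strongly connected component each arc lies on a cycle, so its reverse is also an arc. The ratios $c_{ab}/c_{ba}$ are positive and have product one around every closed walk. They therefore have the form $t_b/t_a$ with $t>0$. Ordering the components shows that $c$ is a cascade, contrary to the hypothesis.

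Take a shortest unbalanced cycle and label it $Q=\{1,\ldots,L\}$, with indices modulo $L$. Then $L\ge3$. Its two products do not have opposite signs. After reversing the cycle if necessary,

$$\prod_k|c_{k,k+1}|>\prod_k|c_{k,k-1}| . \tag{2}$$

The cycle has no chord. Suppose $c_{ab}\ne0$ for nonadjacent $a,b\in Q$. The arc $a\to b$ and the part of the cycle from $b$ to $a$ form a shorter cycle. It is balanced, so $c_{ba}\ne0$. The arc $b\to a$ and the part from $a$ to $b$ then form a second balanced cycle. Multiplying the two identities and cancelling $c_{ab}c_{ba}$ contradicts (2).

By (2), there are numbers $\rho_k>|c_{k,k-1}|/|c_{k,k+1}|$ with product one. Choose nonzero $d_k$, with the sign of $c_{k,k+1}$, so that $|d_k|=\rho_k|d_{k-1}|$. Then

$$c_{k,k+1}d_k-c_{k,k-1}d_{k-1}>0 .$$

It remains to arrange $\det(v_k,v_{k+1})=d_k$ for all $k$. Start with any $v_1\ne0$. For $k\le L-2$, the line $\det(v_k,\cdot)=d_k$ misses the origin, so we can choose $v_{k+1}$ on it not parallel to $v_1$. The last two conditions are independent linear equations for $v_L$. □

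## 4 Walking around a polygon

A *tour* of a set $K$ of neurons is a closed walk in $\{-1,1\}^K$ that switches each coordinate on once and off once. Let $x^{i+}$ and $x^{i-}$ be the states just before the two switches of $i$. Define

$$\Gamma_i=\sum_{j\in K}W_{ij}(x_j^{i+}-x_j^{i-}),\qquad y_i^*=-\frac12\sum_{j\in K}W_{ij}(x_j^{i+}+x_j^{i-}).$$

We call $\Gamma_i$ the *gain* of $i$.

Hold the neurons outside $K$ fixed, and put $y_i=h_i+\sum_{j\notin K}W_{ij}x_j$. The fields at the two switches of $i$ are $\pm\Gamma_i/2+y_i-y_i^*$. Hence the tour is a loop if

$$|y_i-y_i^*|<\Gamma_i/2\quad\text{for every }i\in K. \tag{3}$$

**Lemma 4.1** (A tour with linear gains). *For every zero-diagonal $q\times q$ matrix $c$ that is not a cascade, there are $\eta,\beta>0$ and $r_0$ with the following property. Let $V_1,\ldots,V_q$ be disjoint sets of $r\ge r_0$ neurons, and suppose that*

$$|W_{ij}-c_{ab}|\le\eta\quad(i\in V_a,\ j\in V_b,\ a\ne b).$$

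*Then some nonempty $K\subseteq\bigcup_aV_a$ has a tour in which every gain is at least $\beta r$. The weights inside each $V_a$ are arbitrary.*

*Proof.* Take $Q$ and $v_a$ from Lemma 3.1. Let $v^\perp$ be the counterclockwise quarter turn of $v$, so that $\langle v_b,v_a^\perp\rangle=\det(v_a,v_b)$. Form the sum of segments

$$\Omega=\sum_{a\in Q}[-v_a^\perp,v_a^\perp].$$

This is a centrally symmetric polygon with nonempty interior. Scale all the $v_a$ by a common factor so that $w_a:=\max_{p\in\Omega}\langle v_a,p\rangle\le1/3$.

For each $a\in Q$ and each integer $l$ with $|l|<rw_a$, choose a distinct neuron $(a,l)\in V_a$. This is possible for $r\ge3$. These neurons form $K$. Let a point $p$ travel once clockwise around the boundary of $r\Omega$, and set

$$x_{(a,l)}=\operatorname{sign}(\langle v_a,p\rangle-l).$$

Perform simultaneous switches in any order. Each line $\langle v_a,p\rangle=l$ crosses the boundary exactly twice, so this is a tour. At every stage,

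$$\Big|\sum_{j\in K\cap V_b}x_j-2\langle v_b,p\rangle\Big|\le1\qquad(b\in Q). \tag{4}$$

Neuron $i=(a,l)$ switches on at a point $p^+$ and off at a point $p^-$. The clockwise orientation gives $p^+-p^-=s\,v_a^\perp$ with $s>0$. Every point of $r\Omega$ lies on a translate of $[-rv_a^\perp,rv_a^\perp]$ contained in $r\Omega$. Therefore $s\ge2r$.

The other neurons of $K\cap V_a$ have the same states at $p^+$ and $p^-$, so they contribute nothing to $\Gamma_i$. For the remaining neurons, (4) gives

$$\Gamma_i\ge2s\beta_a-2\sum_b|c_{ab}|-2\eta qr .$$

Take $\beta=\min_a\beta_a$ and $\eta=\beta/q$. The right side is then at least $\beta r$ for all large $r$. □

Taking $h=y^*$ in (3) already gives an exact statement. Replace each index of $c$ by a population of mutually unconnected neurons. The resulting networks have energies for all population sizes and all biases if and only if $c$ is a cascade.

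## 5 The other neurons supply the bias

We use Banaszczyk's vector balancing theorem [4], combined with the rounding theorem of Lovász, Spencer and Vesztergombi [5].

> **Rounding bound.** If a matrix $B$ has $k$ rows and all its columns have Euclidean norm at most one, then for every vector $z$ with entries in $[-1,1]$ there is a sign vector $x$ with $\|B(x-z)\|_\infty\le C\sqrt{\log(k+1)}$. The constant $C$ is absolute.

**Lemma 5.1** (Tuning). *Let $W$ be normalized and let $|K|=k\le\delta n/8$. Suppose that*

$$d\Big(\sum_{i\in K}a_iW_i,\,0\Big)\ge\frac{3\delta}8\quad\text{whenever }\|a\|_\infty=1. \tag{5}$$

*For every $y\in\mathbb R^K$ with $\|y\|_1\le\delta n/8-k\sqrt n$, there are signs $(x_j)_{j\notin K}$ such that*

$$\max_{i\in K}\Big|\sum_{j\notin K}W_{ij}x_j-y_i\Big|\le C_1\sqrt{k\log(k+1)/\delta},$$

*where $C_1$ is absolute.*

*Proof.* Call a column $j\notin K$ *heavy* if $\sum_{i\in K}W_{ij}^2>8k/\delta$. There are at most $\delta n/8$ heavy columns. With random signs, their total contribution $y'\in\mathbb R^K$ satisfies $\mathbb E\|y'\|_2^2\le kn$. Fix signs for which $\|y'\|_1\le k\sqrt n$.

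Let $J$ be the set of remaining columns outside $K$. Omitting the heavy columns and $K$ from (5) leaves

$$\sum_{j\in J}\Big|\sum_{i\in K}a_iW_{ij}\Big|\ge\frac{\delta n}8\|a\|_\infty\qquad(a\in\mathbb R^K).$$

The left side is the support function of the convex set $W_{K,J}[-1,1]^J$. That set therefore contains the $\ell_1$ ball of radius $\delta n/8$, and in particular $y-y'$. The columns of $W_{K,J}$ have norm at most $\sqrt{8k/\delta}$, so the rounding bound finishes the proof. □

## 6 From a circulation to a loop

**Proposition 6.1.** *For all $\gamma,\delta\in(0,1]$ there are $\omega>0$, $n_0$ and $\ell$ with the following property. Let $n\ge n_0$, and let a normalized $W$ have a $\gamma$-circulation on $I$.*

*(a) For some $h$, the network $(W,h)$ has a loop of length at most $\ell$.*

*(b) If $I$ contains at most $\omega n^2$ ordered pairs of $\delta$-twins, the same holds for every $h$ with $\max_{i\in I}|h_i|\le\omega n$.*

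*Proof. Step 1: a compact family of obstructions.* Choose $q$ so that

$$\gamma(q-1)/2\ge1,\qquad qe^{-\gamma^2(q-1)/8}\le1/4 .$$

Let $\mathcal K$ consist of the zero-diagonal $q\times q$ matrices $c$ with $|c_{ab}|\le2q/\sqrt\gamma$ for which some antisymmetric $\xi\in[-1,1]^{q\times q}$ satisfies

$$\sum_b\xi_{ab}c_{ab}\ge1\quad\text{for every }a .$$

This set is compact. It contains no cascade, because on the first module $B_1$ of a cascade we would have $\sum_{a\in B_1}t_a\sum_b\xi_{ab}c_{ab}=0$.

Sample $i_1,\ldots,i_q$ independently and uniformly from $I$. Given $i_a$, the variables $X_{i_ai_b}W_{i_ai_b}$, $b\ne a$, are independent, bounded by one, and have mean at least $\gamma$. By Hoeffding's inequality, all $q$ row sums are at least one with probability at least $3/4$.

Also $\mathbb EW_{i_ai_b}^2\le1/\gamma$, so the bound on the entries fails with probability at most $1/4$. Thus

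$$\mathbb P\{(W_{i_ai_b})_{a,b}\in\mathcal K\}\ge1/2 .$$

*Step 2: the constants.* Cover $\mathcal K$ by $N$ open balls in the entrywise maximum norm, each centered at some $c\in\mathcal K$ and having the radius $\eta(c)$ of Lemma 4.1. Let $\beta$ be the least of the corresponding gain constants. Choose $r$ larger than all the corresponding $r_0$, and so large that

$$C_1\sqrt{qr\log(qr+1)/\delta}<\beta r/2. \tag{6}$$

Put $\ell=2qr$. These choices depend only on $\gamma$ and $\delta$.

*Step 3: many copies of one obstruction.* One of the balls contains the sampled matrix with probability at least $1/(2N)$. Let $f(i_1,\ldots,i_q)$ be the indicator of this event. Sample an array $(i_{a,l})_{a\le q,\,l\le r}$ independently from $I$. Jensen's inequality, applied once in each of the $q$ coordinates, gives

$$\mathbb E\prod_{l_1,\ldots,l_q\le r}f(i_{1,l_1},\ldots,i_{q,l_q})\ge(2N)^{-r^q}=:2p_0 .$$

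A repeated index has probability at most $(qr)^2/(\gamma n)$. So for large $n$, with probability at least $p_0$, the sets $V_a=\{i_{a,l}:l\le r\}$ satisfy the hypothesis of Lemma 4.1.

On this event we obtain a tour of length at most $\ell$ with all gains at least $\beta r$. Fix the outside states arbitrarily and choose $h$ so that $y=y^*$. By (3), this proves (a).

*Step 4: a prescribed bias.* Assume the hypothesis of (b). Any two rows in an open $d$-ball of radius $\delta/2$ are twins. Such a ball therefore contains at most $\sqrt\omega\,n$ of the rows indexed by $I$.

Fix a finite $\delta/8$-net of $[-1,1]^{qr-1}$ in the $\ell_1$ norm. Consider a linear combination of the sampled rows in which one coefficient is $1$ and the others form a point of the net. Condition on those other rows. The combination is within $d$-distance less than $\delta/2$ of zero with probability at most $\sqrt\omega/\gamma$.

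For sufficiently small $\omega$, the union of these finitely many events has probability less than $p_0$. Fix an array that avoids them and belongs to the event of Step 3. Since $\|W_i\|_1\le n$, passing to the nearest net point changes $d$ by at most $\delta/8$. So (5) holds for the whole array, and hence for the set $K$ of the tour.

Finally, with $k=|K|\le qr$,

$$\sum_{i\in K}|y_i^*-h_i|\le k(\sqrt{kn}+\omega n)\le\delta n/8-k\sqrt n$$

if $\omega$ is small and $n$ is large. Apply Lemma 5.1 to the vector $(y_i^*-h_i)_{i\in K}$. By (6), the resulting outside states satisfy (3). □

*Proof of Theorem 1.1.* Combine Lemma 2.1 and Proposition 6.1. □

# Part II. Random memories and the explicit threshold

## 7 Graph polynomials and their Gaussian limit

Throughout this part $m/n\to\alpha>1$. We use three published facts.

1. Whp the eigenvalues of $SS^\top/m$ lie in a fixed compact subinterval of $(0,\infty)$ (the Bai–Yin theorem [6]).
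2. In probability, $n^{-1}\operatorname{tr}(SS^\top/m)^{-1}\to\alpha/(\alpha-1)$ (fact 1 and the Marchenko–Pastur law [6]).
3. There are $c_0,C_0>0$ such that whp every unit vector $(w,t)\in\mathbb R^{n+1}$ satisfies

$$c_0\le\frac1m\sum_\mu|w^\top s^\mu+t|\le\Big(\frac1m\sum_\mu|w^\top s^\mu+t|^2\Big)^{1/2}\le C_0. \tag{7}$$

Fact 3 is the embedding theorem of [7] for sign matrices. It applies because multiplying each vector $(s^\mu,1)$ by an independent sign produces an iid sign matrix.

For a matrix $F$, let $|F|$ be the root mean square of its entries, with associated inner product $\langle\cdot,\cdot\rangle$. Write $F\approx F'$ if $|F-F'|\to0$ in probability. By fact 1, multiplication by $S/\sqrt n$ or its transpose preserves this relation.

### 7.1 Shapes

A *shape* is a finite simple bipartite graph whose two kinds of vertices are called neurons and patterns. It has two distinct roots, left and right; its other vertices are *inner*. We require that:

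- both roots have odd degree;
- every inner vertex has even degree and lies on a simple path between the roots.

Isomorphisms must preserve the kinds and each root. If $\tau$ has $k$ inner neurons and $k'$ inner patterns, define

$$M_\tau(x,y)=n^{-k/2}m^{-k'/2}\sum_\varphi\ \prod_{\text{edges }vw}S_{\varphi(v)\varphi(w)} .$$

Here $\varphi$ labels neurons injectively by $[n]$ and patterns injectively by $[m]$, and gives the roots the labels $x,y$. If the roots are of the same kind, $M_\tau$ has zero diagonal. Transposition exchanges the roots.

A *branch* is a connected component of the graph on the inner vertices. Every branch is adjacent to both roots.

Call a shape *rectangular* if its left root is a neuron and its right root is a pattern. Such a shape is determined by its branches and their attachments, since parity decides whether the roots are joined. Rectangular shapes thus correspond to finite multisets of one-branch rectangular shapes. The empty multiset is the single edge, whose matrix is $S$.

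For each one-branch rectangular shape $\sigma$, take an independent centered Gaussian $g_\sigma$ of variance $|\operatorname{Aut}\sigma|$. For a general rectangular $\tau$, let $g_\tau$ be the Wick product of the Gaussians of its branches [8]. The $g_\tau$ form an orthogonal basis of the $L^2$ space $\mathcal H$ of this Gaussian family. Decompose

$$\mathcal H=\mathbb R\oplus\mathcal G\oplus\mathcal N,$$

according as a shape has no branch, one branch, or at least two. Every element of $\mathcal G$ is Gaussian.

A finite sum $\xi=\sum c_\tau g_\tau$ is called a *polynomial*, and we put $M(\xi)=\sum c_\tau M_\tau$.

**Lemma 7.1** (Row averages).

*(a) Let $\xi$ be a polynomial and let $\psi$ be continuous with polynomial growth. The average of $\psi(S_{i\mu}M(\xi)_{i\mu})$ over a fixed row tends to $\mathbb E\psi(\xi)$ in $L^2$.*

*(b) Let $Y$ be a fixed linear combination of matrices of shapes with two neuron roots. For each positive integer $k$, the average of $Y_{ij}^k$ over a fixed row tends to a constant in $L^2$.*

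Rows are exchangeable. The same limits therefore hold for averages over the whole matrix and, within any fixed tolerance, for all but $o_{\mathbb P}(n)$ rows. In particular, $|M(\xi)|\to\|\xi\|$ in probability.

*Proof.* Expand the expectation of a product of entries $M_\tau(x,y)$ at fixed positions. A choice of labels contributes one if every entry of $S$ occurs an even number of times, and zero otherwise.

In a contributing choice, each label other than a root label is used at least twice. Given the normalization, only those choices survive in the limit in which the inner vertices are matched in pairs and avoid all root labels.

Two matched vertices belong to different factors and have the same labels on their neighbors. The matching therefore carries each branch isomorphically onto a branch of another factor. Since a branch meets both roots, these two factors have the same set of root labels. So all joint moments converge, and their limits factor over distinct unordered pairs of root labels. Applied to two entries of one row, this proves (b).

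Now take factors $S_{i\mu}M_\tau(i,\mu)$. In each, the exponent of $S_{i\mu}$ has the parity of the number of edges from the left root to inner vertices. Those edges are matched in pairs, so the total exponent is even. The limiting moment thus counts pairings of branches from different factors, weighted by their numbers of isomorphisms. This is Wick's formula for $\mathbb E\prod g_\tau$.

It follows that the one-branch entries converge jointly in law to the $g_\sigma$. It also follows that each other entry differs from the corresponding Wick polynomial in the one-branch entries by $o(1)$ in $L^2$. Hence two distinct entries of $S\circ M(\xi)$ converge in law to independent copies of $\xi$, with all moments bounded. This proves (a). □

### 7.2 Multiplication by the memory matrix

Add two *trivial* shapes, each a single vertex serving as both roots. Their matrices are $\sqrt n\,I_n$ and $\sqrt m\,I_m$.

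Let $\tau^+$ be obtained by attaching a new edge to the right root and making its far end the right root. If the right root has degree one, let $\tau^-$ be obtained by deleting it and making its neighbor the right root. Otherwise put $M_{\tau^-}=0$. These operations preserve the class of shapes, trivial ones included.

**Lemma 7.2** (Extension and retraction). *According as the right root of $\tau$ is a pattern or a neuron,*

$$M_\tau S^\top/\sqrt m\approx M_{\tau^+}+\alpha^{1/2}M_{\tau^-},\qquad M_\tau S/\sqrt n\approx M_{\tau^+}+\alpha^{-1/2}M_{\tau^-}.$$

*Transposition gives the rules for multiplication on the left.*

*Proof.* Trivial shapes are immediate. We prove the first rule; the second follows by exchanging the kinds. By the counting in Lemma 7.1, the normalized labeling sum of any simple graph without isolated inner vertices has bounded second moment.

Consider $m^{-1/2}\sum_\nu M_\tau(x,\nu)S_{j\nu}$, first when the new root $j$ differs from the left root. The terms in which $j$ is not an inner label sum to $M_{\tau^+}(x,j)$.

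In the other terms, $j$ labels an inner neuron $v$. Then $v$ becomes a root, the old right root becomes inner, and the edge between them is added or cancelled. This gives a normalized labeling sum multiplied by $O(n^{-1/2})$.

That sum is negligible unless the old root has become isolated, which happens exactly when $v$ was its only neighbor. In that case the free sum over $\nu$ gives $M_{\tau^-}(x,j)$ with coefficient $(m-O(1))/\sqrt{mn}\to\alpha^{1/2}$.

It remains to consider the diagonal $j=x$ when the left root is a neuron. If $\tau$ has a branch, the old right root is not isolated. The diagonal entries then have bounded second moments and are negligible in $|\cdot|$. If $\tau$ is the single edge, they equal $\sqrt m$, as the rule asserts. □

## 8 The projection onto symmetric fields

Let $P_n$ be the orthogonal projection of $\mathbb R^{n\times m}$ onto

$$\mathcal V=\{JS:J=J^\top\}.$$

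The diagonal of $J$ is unrestricted for now. We have

$$\mathcal V^\perp=\{F:FS^\top+SF^\top=0\},\qquad \frac{\dim\mathcal V}{nm}\to\rho:=\frac1{2\alpha}.$$

The diagonal will be controlled by $U=m(SS^\top)^{-1}S\in\mathcal V$, which is defined whp and satisfies

$$US^\top=mI,\qquad \langle JS,U\rangle=n^{-1}\operatorname{tr}J. \tag{8}$$

A sequence of random $n\times m$ matrices $F$ *represents* $\xi\in\mathcal H$ if, for every $\theta>0$, there is a polynomial $\xi'$ with $\|\xi-\xi'\|<\theta$ and $|F-M(\xi')|<\theta$ whp.

By Lemma 7.1, representation is linear and preserves inner products in the limit. If $F$ can be approximated whp, to every accuracy, by matrices $M(\xi')$, then these $\xi'$ are Cauchy and $F$ represents their limit.

**Proposition 8.1** (The limiting projection). *There is an orthogonal projection $P$ on $\mathcal H$ such that $P_nF$ represents $P\xi$ whenever $F$ represents $\xi$. Moreover:*

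*(a) $U$ represents $\chi=1+g_0/\sqrt{\alpha-1}$ for a unit vector $g_0\in\mathcal G$, and $P$ fixes both $1$ and $g_0$.*

*(b) For $f\in\mathcal N$, the element $Vf:=Pf-\rho f$ lies in $\mathcal G$, is orthogonal to $g_0$, and satisfies*

$$\|Vf\|^2=\rho(1-\rho)\|f\|^2 .$$

*Proof.* The operator

$$TF=\frac{(FS^\top+SF^\top)S}{2m}$$

equals $\mathcal A\mathcal A^*/m$, where $\mathcal AJ=JS$ on symmetric matrices. Its range is $\mathcal V$, and its nonzero eigenvalues lie between the extreme eigenvalues of $SS^\top/m$. By fact 1, $P_n$ can be approximated whp in operator norm, to any accuracy, by $\pi(T)$ for a fixed real polynomial $\pi$.

By Lemma 7.2, $\pi(T)M(\xi)\approx M(\xi')$ for some polynomial $\xi'$. Hence $P_nM(\xi)$ represents an element $P\xi$ of norm at most $\|\xi\|$. Extend $P$ by continuity. It inherits self-adjointness and idempotence from $P_n$.

(a) The matrix $U$ is approximated by polynomials in $SS^\top/m$ applied to $S$. Lemma 7.2 expresses these through paths, which have at most one branch. So $U$ represents some $\chi\in\mathbb R\oplus\mathcal G$. Equation (8) gives $\mathbb E\chi=1$, and fact 2 gives $\|\chi\|^2=\alpha/(\alpha-1)$. Finally, both $S$ and $U$ lie in $\mathcal V$.

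(b) Let $\tau$ be rectangular with at least two branches. The operator $\pi(T)$ is a linear combination of maps of two types:

$$F\mapsto(SS^\top/m)^aF(S^\top S/m)^b,\qquad F\mapsto AF^\top B .$$

In the second type, $A$ and $B$ are alternating products of $S/\sqrt m$ and $S^\top/\sqrt m$ of odd length.

Both roots of $\tau$ have degree at least two, so Lemma 7.2 never deletes a vertex of $\tau$. Every resulting shape is $\tau$ or its transpose with a path attached at each root. It has exactly one branch unless both paths are empty.

For the second type, both paths have odd length, so $\tau$ does not occur. The normalized trace of such a map is $\operatorname{tr}(A^\top B)/(nm)$, which tends to zero.

For the first type, the coefficient of $\tau$ is a product of two factors. Each is a weighted count of the ways to grow a path at one root and retract it completely. The same counts give the coefficients of the trivial shapes in

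$$(SS^\top/m)^a\sqrt n\,I_n\qquad\text{and}\qquad\sqrt m\,I_m(S^\top S/m)^b .$$

All nontrivial square shapes have zero diagonal. So the two factors are the limits of $n^{-1}\operatorname{tr}(SS^\top/m)^a$ and $m^{-1}\operatorname{tr}(S^\top S/m)^b$. Their product is the limiting normalized trace of the map.

Thus $\pi(T)M_\tau$ represents an element of

$$\Big(\lim\frac{\operatorname{tr}\pi(T)}{nm}\Big)g_\tau+\mathcal G .$$

Letting $\pi(T)$ approach $P_n$ gives $Pg_\tau-\rho g_\tau\in\mathcal G$. This extends to $\mathcal N$ by linearity and continuity.

Finally, $\langle Vf,g_0\rangle=(1-\rho)\langle f,g_0\rangle=0$. Also $\|Pf\|^2=\langle f,Pf\rangle=\rho\|f\|^2$, which gives the norm of $Vf$. □

## 9 Positive solutions on the two sides of the threshold

**Proposition 9.1.**

*(a) If $\alpha>\alpha_*$, there are $\kappa>0$ and $\lambda\in\mathcal H$ with $\lambda\ge\kappa$ and $P\lambda\in\mathbb R\chi$.*

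*(b) If $1<\alpha<\alpha_*$, there are $\kappa>0$ and $z\in\mathcal H$ with $z\ge\kappa$, $Pz=z$ and $\langle z,\chi\rangle=0$.*

*Proof. Scalar identities.* Put $p=\Phi(-b_*)$. Separating the first two Hermite components gives

$$(x+b_*)_+=a_++(1-p)x+f(x),\qquad (x+b_*)_-=a_--px+f(x).$$

The remainder $f$ is the same in both formulas, because the two functions differ by $x+b_*$. The equation defining $b_*$ gives

$$a_+=\phi(b_*)+b_*(1-p)=2b_*(1-p),\qquad a_-=a_+-b_*=b_*(1-2p).$$

Let $G$ be standard Gaussian. The product of the two functions vanishes, so

$$\nu:=\mathbb Ef(G)^2=p(1-p)-a_+a_- .$$

Also $\mathbb Ef'(G)^2=p(1-p)$. Since $2\alpha_*-1=(1-p)/p$ and $a_-/a_+=(\alpha_*-1)/(2\alpha_*-1)$, we obtain

$$\frac{\nu}{2\alpha_*-1}+\frac{a_-^2}{\alpha_*-1}=p^2,\qquad (2\alpha_*-1)\nu+(\alpha_*-1)a_+^2=(1-p)^2. \tag{9}$$

*A contraction.* If $G\in\mathcal G$ is a unit vector, then $f(G)\in\mathcal N$. Let $f_k$ be the orthonormal Hermite coefficients of $f$. For unit vectors $G,G'\in\mathcal G$ with correlation $r$,

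$$\|f(G)-f(G')\|^2=2\sum_kf_k^2(1-r^k)\le2(1-r)\sum_kkf_k^2=p(1-p)\|G-G'\|^2 .$$

By Proposition 8.1(b), the map $G\mapsto tg_0+sVf(G)$ is therefore a contraction of the unit sphere of $\mathcal G$ into itself whenever

$$t^2+s^2\rho(1-\rho)\nu=1,\qquad s^2\rho(1-\rho)\,p(1-p)<1. \tag{10}$$

In that case it has a fixed point. Note that $(1-\rho)/\rho=2\alpha-1$.

(a) By (9), there is $\kappa>0$ with

$$\frac\nu{2\alpha-1}+\frac{(a_-+\kappa)^2}{\alpha-1}=p^2 .$$

Consider the equation

$$-pG=\frac{a_-+\kappa}{\sqrt{\alpha-1}}\,g_0-\frac{Vf(G)}{1-\rho}.$$

The first condition in (10) holds by the choice of $\kappa$. The second expression in (10) equals $(2\alpha_*-1)/(2\alpha-1)<1$. For the resulting solution $G$, put

$$\lambda=\kappa+(G+b_*)_-=(a_-+\kappa)\chi+\frac{(I-P)f(G)}{1-\rho}.$$

Then $\lambda\ge\kappa$ and $P\lambda=(a_-+\kappa)\chi$.

(b) By (9), there is $\kappa>0$ with $(2\alpha-1)\nu+(\alpha-1)(a_++\kappa)^2=(1-p)^2$. Solve

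$$(1-p)G=-\sqrt{\alpha-1}\,(a_++\kappa)g_0+\frac{Vf(G)}\rho .$$

Now the second expression in (10) equals $(2\alpha-1)/(2\alpha_*-1)<1$. Put

$$z=\kappa+(G+b_*)_+=(a_++\kappa)(1-\sqrt{\alpha-1}\,g_0)+\frac{Pf(G)}\rho .$$

Both terms on the right are fixed by $P$ and orthogonal to $\chi$. □

## 10 Return to finite networks

### 10.1 Storage below the threshold

*Proof of Theorem 1.2(b).* We may assume $\alpha>1$. For smaller loads, add independent memories and reduce $\epsilon$ by a constant factor.

Take $z$ from Proposition 9.1(b), and a polynomial $z'$ with $\|z-z'\|<\theta$. Write $P_nM(z')=JS$ with $J$ symmetric. Then

$$|JS-M(z')|\to\|Pz'-z'\|<\theta .$$

We must remove the diagonal of $J$. Since $J=(JS)S^\top(SS^\top)^{-1}$, Lemma 7.2 approximates $\sqrt n\,J$, to any accuracy, by a combination of square shapes. Such a combination has constant diagonal. So the empirical variance of the numbers $J_{ii}$ tends to zero in probability.

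By (8), their mean tends to $\langle Pz',\chi\rangle=\langle z'-z,\chi\rangle$, which is $O(\theta)$. Thus $W=J-\operatorname{diag}J$ satisfies $|WS-M(z')|=O(\theta)$ whp.

Lemma 7.1 gives $|(\kappa-S\circ M(z'))_+|<\theta$ whp. Hence $\operatorname{err}(W,0)=O(\theta^2/\kappa^2)$, with a constant depending only on $\alpha$. Choose $\theta$ small. □

### 10.2 An approximate dual above the threshold

**Lemma 10.1.** *Let $\alpha>\alpha_*$. There is $\kappa\in(0,1]$ with the following property. For every $\theta>0$ there are $R\ge1$, a random $n\times m$ matrix $\Lambda$ and a random antisymmetric $n\times n$ matrix $X$ such that all but $o_{\mathbb P}(n)$ rows $i$ satisfy*

$$\frac1m\sum_\mu(\kappa-\Lambda_{i\mu})_+^2\le\theta^2,\qquad \Big|\frac1m\sum_\mu\Lambda_{i\mu}s_i^\mu\Big|\le\theta, \tag{11}$$

$$\frac1n\sum_{j\ne i}\Big(\frac1{\sqrt m}\sum_\mu\Lambda_{i\mu}s_i^\mu s_j^\mu-X_{ij}\Big)^2\le\theta^2, \tag{12}$$

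$$\frac1m\sum_\mu\Lambda_{i\mu}^4\le R,\qquad \frac1n\sum_jX_{ij}^4\le R. \tag{13}$$

*The same inequalities hold with $\Lambda$ replaced by the all-ones matrix and $X$ replaced by the off-diagonal part $H$ of $SS^\top/\sqrt m$.*

*Proof.* Take $\lambda$ and $\kappa$ from Proposition 9.1(a), decreasing $\kappa$ to one if necessary. Choose a polynomial $\lambda'$ with $\|\lambda-\lambda'\|<\theta'$, where $\theta'$ is a small multiple of $\theta$. Put $F=M(\lambda')$ and $\Lambda=S\circ F$.

Lemma 7.1(a) gives the first inequalities in (11) and (13). Each row sum of $F/\sqrt m$ is a combination of normalized labeling sums without isolated inner vertices. It has bounded second moment, which gives the second inequality in (11).

Let $Z$ be the off-diagonal part of $FS^\top/\sqrt m$. By Lemma 7.2, $Z\approx Y$ for a fixed combination $Y$ of nontrivial shapes. Put $X=(Y-Y^\top)/2$.

The matrix $FS^\top+SF^\top$ is unchanged when $F$ is replaced by $P_nF$. Whp, $P_nF$ is within $\theta'$ of a multiple of $U$, and $US^\top$ is diagonal by (8). Therefore $|Y+Y^\top|\le C\theta'$ whp, where $C$ depends only on $\alpha$.

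By Lemma 7.1(b), the same bound, with $2C$ in place of $C$, holds for the root mean square of all but $o_{\mathbb P}(n)$ rows. Since

$$Z-X=(Z-Y)+\tfrac12(Y+Y^\top),$$

this proves (12). Lemma 7.1(b) also gives the second inequality in (13).

For the all-ones matrix and $H$, the left side of (12) vanishes. The other bounds follow as above, since $H$ is the matrix of a path of length two. □

## 11 Every network above the threshold has a loop

*Proof of Theorem 1.2(a).* Put $\gamma_0=\kappa c_0/2$. Choose $\theta$ with $(C_0+2)\theta\le\gamma_0/2$, and take $R,\Lambda,X$ from Lemma 10.1. Then choose $\zeta\in(0,1)$, $A\ge1$ and $\epsilon\in(0,1)$, in that order, so that

$$(R\zeta)^{1/4}\le\frac{\gamma_0}8,\qquad \frac3A+\frac R{A^4}+2\sqrt\epsilon\le\zeta,\qquad 2C_0(R\sqrt\epsilon)^{1/4}\le\frac{\gamma_0}2 .$$

Whp the following three statements hold:

- inequality (7) is valid;
- $\|H\|_{\rm op}\le C\sqrt n$;
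- all but $\sqrt\epsilon\,n$ rows satisfy both versions of (11)–(13).

This event depends only on $S$. On it, take any network with $\operatorname{err}\le\epsilon$. Rescale each nonzero pair $(W_i,h_i)$ so that $\|W_i\|^2+h_i^2=n$.

Let $I_0$ consist of the rows that satisfy both versions of (11)–(13) and make at most $\sqrt\epsilon\,m$ errors. These pairs $(W_i,h_i)$ are nonzero, and $|I_0|\ge(1-2\sqrt\epsilon)n$.

*Step 1: storage forces positive correlations.* Fix $i\in I_0$ and put $z_\mu=s_i^\mu u_i(s^\mu)/\sqrt n$. Write $z=|z|-2z_-$. By (7), (11), (13) and Hölder's inequality,

$$\frac1m\sum_\mu\Lambda_{i\mu}z_\mu\ge\kappa c_0-C_0\theta-2C_0(R\sqrt\epsilon)^{1/4}.$$

Expanding the field and using (11) and (12) gives

$$\frac1m\sum_\mu\Lambda_{i\mu}z_\mu\le\frac1{\sqrt{nm}}\sum_jX_{ij}W_{ij}+2\theta .$$

The same argument applies to the all-ones matrix and $H$. Since $m\ge n$,

$$\sum_jX_{ij}W_{ij}\ge\gamma_0n,\qquad \sum_jH_{ij}W_{ij}\ge\gamma_0n\qquad(i\in I_0). \tag{14}$$

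We also record a consequence of (13) and Hölder's inequality. If $i\in I_0$, $\|w\|^2\le n$ and $|D|\le\zeta n$, then

$$\sum_{j\in D}|X_{ij}w_j|\le\frac{\gamma_0n}8,\qquad \sum_{j\in D}|H_{ij}w_j|\le\frac{\gamma_0n}8. \tag{15}$$

*Step 2: a circulation.* At most $n/A$ columns of $W$ contain more than $n/A$ entries exceeding $A$ in absolute value. Remove their indices from $I_0$ to obtain $I$.

Call a pair $\{i,j\}$ *light* if $|W_{ij}|$, $|W_{ji}|$ and $|X_{ij}|$ are all at most $A$. For $i\in I$, the number of indices $j$ that lie outside $I$ or do not form a light pair with $i$ is at most

$$\Big(2\sqrt\epsilon+\frac2A+\frac1{A^2}+\frac R{A^4}\Big)n\le\zeta n .$$

Keep $X_{ij}/A^2$ on the light pairs in $I$, and put zero elsewhere. By (14) and (15), this is a $\gamma$-circulation with $\gamma=\gamma_0/(2A^2)$.

*Step 3: few twins.* Put $\delta=\zeta^2$, and let $i,i'\in I$ be $\delta$-twins. Then $|W_{ij}-W_{i'j}|\le\zeta$ outside a set of at most $\zeta n$ columns. Also $\zeta\sum_j|H_{ij}|\le\zeta R^{1/4}n\le\gamma_0n/8$. So (14) and (15) give

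$$\sum_jH_{ij}W_{i'j}\ge\gamma_0n/2 .$$

On the other hand, $\|HW_{i'}\|^2\le C^2n^2$. Each $i'\in I$ therefore has at most $4C^2/\gamma_0^2$ twins in $I$.

Thus $I$ contains $O(n)$ twin pairs, and $|h_i|\le\sqrt n$. The constants $\gamma$ and $\delta$ depend only on $\alpha$. For large $n$, Proposition 6.1(b) gives a loop of bounded length. □

# Part III. Scope and earlier work

## 12 Which hypotheses are needed?

**The conclusion must be approximate.** Let $n\ge3$, and take a symmetric $W$ whose entries above the diagonal are rationally independent. Along a simple closed walk in the cube, pair each on-switch of a neuron with one of its off-switches. In a loop, every resulting difference of fields must be positive.

These differences are integer combinations of weights and do not involve $h$. By symmetry they sum to zero. So either one is negative, or all vanish identically as functions of the weights. Both alternatives survive a small perturbation, and there are finitely many walks. Every nearby zero-diagonal matrix therefore has an energy for every bias, although most such matrices are not cascades.

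**Twins cannot be ignored in Theorem 1.1(b).** Let $c$ be a $3\times3$ non-cascade of the kind just described, scaled so that $\sum_b|c_{ab}|\le1/2$. Take three equal populations, with weight $1$ inside each, weight $c_{ab}$ between them, and $h=0$. Every transversal triple carries $c$, so this matrix is at distance of order $n^2$ from all cascades.

Suppose it had a loop. Let $\Delta$ be the largest range of a population's total state along the loop. Comparing an on-switch from the minimum with an off-switch from the maximum gives $\Delta-2<\Delta/2$. Hence $\Delta=2$. Each total then takes at most two values, and the three totals perform a loop of $c$ for some bias. This is impossible, so the network has an energy.

**Biases must be restricted in Theorem 1.1(b).** If $h_i>n$ for all $i$, a normalized network can only switch neurons on.

**Convergence under random updating is weaker than having an energy.** Networks with nonnegative weights converge almost surely under random updating, however asymmetric they are [13]. Our loops use a chosen order of updates. The theorems do not say that a typical trajectory fails to converge.

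Three matters are not settled here. The first is error-free storage up to $\alpha_*$. The second is a version of Theorem 1.1 for sparse wiring, where an error of $o(n^2)$ carries no information. The third is the true dependence of the loop length on $\epsilon$, which our compactness argument does not estimate.

## 13 Earlier work and model distinctions

**Convergence.** Sufficiency of symmetry is due to Hopfield [2]. Kobuchi [11] treated weights that are symmetric after rescaling, and Xu, Hu and Kwong [12] gave sufficient conditions for other asymmetric networks. Jakubczyk [13] found a layered structure in his class of almost surely convergent networks.

In the language of games, an energy is a generalized ordinal potential. Its equivalence with the absence of loops is due to Monderer and Shapley [9], who also characterized exact potentials by cycles of length four. Neary [14] spells out the correspondence between exact quadratic potentials and symmetric networks. Such criteria prescribe the size of each energy change, whereas we prescribe only its sign.

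The closest converse we know is Ewerhart's [10]. For smooth games, he derives local necessary conditions of weighted-potential type at an interior equilibrium. That setting permits infinitesimal moves. For binary neurons the exact analogue is false, as Section 12 shows, and Theorem 1.1 recovers it asymptotically.

**Capacity.** The starting point for this work is [1], from which we take the mismatch under row scaling and the dual equations. That manuscript proves the bound $2-10^{-29}$ for symmetric weights. Its Theorem 15.1 also implies that unrestricted networks store random binary patterns without error at every load below two.

The replica calculations of Gardner, Gutfreund and Yekutieli [19], revisited in [20], concern strongly diluted networks. As reported in [1], Nardulli and Pasquariello [21] assigned Gardner's value to the symmetric model. Theorem 1.2(a) excludes that value for fully connected strict storage.

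**Methods.** The balance condition in Lemma 3.1 is Kolmogorov's cycle criterion. Step 3 of Proposition 6.1 is Erdős's argument for complete partite hypergraphs [15].

Gaussian and Wick limits of graph polynomials are classical [8]. Jones and Pesenti [16] developed them, with extension and retraction rules, for iterations on Wigner matrices. Section 7 is a two-root bipartite version of their calculus.

Section 9 feeds the nonlinear part of a positive function through a centered projection. This device appears in message passing with semirandom matrices [18] and in the ellipsoid-fitting construction of de la Cerda, Potechin, Tulsiani and Xu [17]. Here it supplies the input to the main new step, the passage from weight asymmetry to a loop.
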